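# Local Negative Imaginary State Feedback Equivalence for Smooth Nonlinear Systems under a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient conditions for a smooth square nonlinear system without feedthrough to be locally state feedback equivalent to a negative imaginary (NI) system with a smooth positive definite storage function. The standing hypothesis is a rank condition, which holds whenever the linearization has no zero at the origin. The system need not be input-affine or have a relative degree. The criterion is the existence of a Lyapunov function for the constant-output motions that is nondegenerate in the input directions. A variant decides when the closed loop can also have a minimal linearization. For input-affine systems of relative degree at most two that satisfy a constant rank condition, being weakly minimum phase is necessary but not sufficient: given zero dynamics guarantee NI equivalence exactly when they are totally stable. Global equivalence and robust stabilization results follow for systems in a global normal form, under conditions on their constant-output dynamics.

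**Keywords:** Negative imaginary systems, nonlinear systems, feedback equivalence, total stability, robust control.

## I. INTRODUCTION

Negative imaginary (NI) systems [1], [2] model structures whose force actuators are colocated with position sensors. They admit robust control by positive position feedback and, unlike passive systems, may have relative degree two. In the time domain, a system is NI if it is dissipative with respect to the supply rate $u^T\dot y$. This description also defines nonlinear NI systems [3].

The corresponding theory for passivity includes a classical feedback equivalence theorem. Byrnes, Isidori and Willems [4] showed that, at a regular point, an input-affine system can be made passive with a positive definite storage function exactly when it has relative degree one and is weakly minimum phase. Systems with feedthrough are treated in [5], and passive systems that are not input-affine in [6].

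For the NI property, Shi, Petersen and Vladimirov [7] considered linear systems of relative degree one or two with no zero at the origin. They proved that such a system can be made minimal and NI if and only if it is controllable and weakly minimum phase, and they proposed the nonlinear problem as future work. They then treated mixed relative degrees [8]. In [9], they made nonlinear systems NI under relative degree and involutivity assumptions, using a semidefinite storage function that omits the internal state. The closest earlier result is [10]. It obtains a positive definite storage function for normal forms with internal dynamics $\dot z=A_{11}z+\varphi(y)$ and $\det A_{11}\ne0$, where weak minimum phase is again necessary and sufficient.

This paper solves the local problem, with smooth storage functions, for all smooth square systems without feedthrough that satisfy a rank condition on the linearization. The main result, Theorem 1, contains the main theorem of [7] and its mixed relative degree extension in [8]. The deciding object is the family of all constant-output motions, of which the zero dynamics form only one member.

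Theorem 2 then determines how much the zero dynamics alone can decide for regular input-affine systems of relative degree at most two. Weak minimum phase characterizes when *some* system with those zero dynamics is NI equivalent. Total stability characterizes when *every* such system is. Exponential stability characterizes when every one with a controllable linearization can be made minimal and NI.

Section II collects background material. Section III treats the general and input-affine cases and combines them in Theorem 1. Section IV proves Theorem 2. Section V gives global results for systems in normal form, including stabilization against a class of NI uncertainties. Section VI contains examples, and Section VII concludes.

**Notation:** Smooth means $C^\infty$. The Euclidean norm is $|\cdot|$, the conjugate transpose is $(\cdot)^*$, and $(a,b)$ is a stacked column vector. A variable used as a subscript denotes a partial derivative, so $V_x$ is a row vector and $\nabla V=V_x^T$. Hessians are taken at the origin unless stated otherwise. A positive definite function is *nondegenerate* if its Hessian is positive definite. Statements hold near the origin unless they are called global.

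## II. PRELIMINARIES

Consider the system
$$\dot x=F(x,u),\qquad y=h(x),\tag{1}$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^p$, and $F,h$ are smooth and vanish at the origin. Let $(A,B,C)$ be its linearization. We regard $\dot y=h_xF$ and $\dot V=V_xF$ as functions of $(x,u)$.

**Definition 1** (Nonlinear NI Systems; cf. [3], [11]). The system (1) is *NI* if a smooth positive definite storage function $V(x)$ satisfies $\dot V\le u^T\dot y$ for all small $(x,u)$. It is *output strictly NI* (OSNI) if $\dot V\le u^T\dot y-\epsilon|\dot y|^2$ for some $\epsilon>0$. It is *minimal* if $(A,B,C)$ is minimal.

The definitions in [3], [11] allow $C^1$ storage functions. We work with smooth ones throughout.

**Definition 2** (Weak Lyapunov Function). A *weak Lyapunov function* of $\dot z=f_0(z)$ is a smooth positive definite function $U$ with $U_zf_0\le0$ near the origin.

**Definition 3** (Total Stability [12]). The equilibrium $z=0$ of $\dot z=f_0(z)$ is *totally stable* if for every $\epsilon>0$ there is $\delta>0$ with the following property. Every solution of $\dot z=f_0(z)+d(t)$ with $|z(0)|\le\delta$ and piecewise continuous $d$ with $|d(t)|\le\delta$ satisfies $|z(t)|<\epsilon$ for all $t\ge0$.

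**Lemma 1** (NI Lemma [2]). A minimal linear system $(A,B,C)$ is NI in the frequency-domain sense used in [2], [7] if and only if $\det A\ne0$ and some $Y=Y^T>0$ satisfies $AY+YA^T\le0$ and $B+AYC^T=0$. In that case $\frac12x^TY^{-1}x$ is a storage function.

**Lemma 2** (Malkin's Theorem [12, §56]). An asymptotically stable equilibrium of a smooth autonomous system is totally stable.

**Lemma 3** (Hadamard's Lemma). A smooth map $\varphi$ satisfies $\varphi(\theta,\eta)=\varphi(\theta,0)+\Phi(\theta,\eta)\eta$, where $\Phi=\int_0^1\varphi_\eta(\theta,t\eta)\,dt$ is smooth.

**Lemma 4** (Nonnegative Functions). Let $S\ge0$ be smooth, with $S(0)=0$ and Hessian $\Theta$. Then $\Theta\ge0$, so $\xi^*\Theta\xi=0$ implies $\Theta\xi=0$. Moreover, Glaeser's inequality $|\nabla S|^2\le2\lambda S$ holds near the origin for some $\lambda>0$.

*Proof.* The origin is a minimum, so $\nabla S(0)=0$ and $\Theta\ge0$. Let $\lambda$ bound the second derivative of $S$ on a small ball. For small $\xi$, Taylor's formula gives
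$$0\le S\big(\xi-\nabla S(\xi)/\lambda\big)\le S(\xi)-|\nabla S(\xi)|^2/(2\lambda).\qquad\blacksquare$$

## III. STATE FEEDBACK EQUIVALENCE TO A NONLINEAR NEGATIVE IMAGINARY SYSTEM

The following assumption is in force throughout.

**Assumption 1.** $\operatorname{rank}B=\operatorname{rank}[\,CA\ \ CB\,]=p$.

It holds if the linearization has no zero at the origin, that is, if $\begin{bmatrix}A&B\\C&0\end{bmatrix}$ is nonsingular. In that case $B$ has full column rank, while $C$ and $[\,A\ \ B\,]$ have full row rank.

**Definition 4.** The system (1) is *state feedback equivalent to a (minimal) NI system* if there is a smooth control law $u=k(x,v)$, with $k(0,0)=0$ and $k_v(0,0)$ nonsingular, for which the closed loop from $v$ to $y$ is (minimal and) NI.

By the implicit function theorem, such a law can equally be specified as $v=\psi(x,u)$, with $\psi(0,0)=0$ and $\psi_u(0,0)$ nonsingular.

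**Definition 5** (Clamped Lyapunov Function). A smooth positive definite function $W(x)$ with Hessian $P$ is a *clamped Lyapunov function* of (1) if $B^TPB>0$ and
$$\dot W\le0\quad\text{at all small }(x,u)\text{ for which }\dot y=0.$$

### A. General Case

**Lemma 5.** The system (1) is state feedback equivalent to an NI system if and only if it has a clamped Lyapunov function $W$. The closed loop can then be made OSNI with storage function $W$.

*Proof.* **Sufficiency.** Put $\xi=(x,u)$, $G=[\,A\ \ B\,]$ and $E=[\,I\ \ 0\,]$, so that $E\xi=x$. The Jacobian $CG$ of $\dot y$ has rank $p$. Hence the entries of $\dot y$ are part of a coordinate system $(\theta,\dot y)$ centered at $\xi=0$. Lemma 3 in these coordinates gives
$$\dot W=a^T\dot y-S,\qquad S\ge0,\qquad a(0)=0,\tag{2}$$
where $a$ is smooth and $S=-\dot W(\theta,0)$. Here $a(0)=0$ because $\dot W=O(|\xi|^2)$. With $L=a_\xi(0)$, the Hessian of $S$ is
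$$\Theta=L^TCG+G^TC^TL-E^TPG-G^TPE\ge0.\tag{3}$$

For a constant matrix $\Gamma\in\mathbb R^{p\times(n+p)}$, define
$$v=\psi(\xi)=a+2\dot y+\Gamma\nabla S.\tag{4}$$
Then $\psi(0)=0$, and the Jacobian of $\psi$ at the origin is
$$\Psi=L+2CG+\Gamma\Theta.\tag{5}$$
If $\Gamma$ is small, Lemma 4 gives
$$v^T\dot y-\dot W=S+2|\dot y|^2+\dot y^T\Gamma\nabla S\ge|\dot y|^2+S-\tfrac14|\Gamma\nabla S|^2\ge|\dot y|^2.\tag{6}$$

It remains to show that $\psi_u(0)$ is nonsingular for small $\Gamma$. By continuity it suffices to take $\Gamma=0$. Suppose $\xi=(0,c)$ satisfies $L\xi=-2CG\xi$. Then $\xi^T\Theta\xi=-4|CG\xi|^2$. Since $\Theta\ge0$, we obtain $CG\xi=0$, $L\xi=0$ and $\Theta\xi=0$. By (3), the last equation reduces to $PBc=0$, so $c=0$.

**Necessity.** Let $V$ be a closed-loop storage function with Hessian $X$, and let $(\bar A,\bar B,C)$ be the closed-loop linearization. The function $W=V+\frac12|y|^2$ satisfies $\dot W\le(v+y)^T\dot y$, so $\dot W\le0$ when $\dot y=0$. Its Hessian is $P=X+C^TC$.

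The Hessian of $v^T\dot y-\dot V$ with respect to $(x,v)$ is
$$\begin{bmatrix}-X\bar A-\bar A^TX&\bar A^TC^T-X\bar B\\ C\bar A-\bar B^TX&C\bar B+\bar B^TC^T\end{bmatrix}\ge0.\tag{7}$$
Suppose $c^T\bar B^TP\bar Bc=0$. Then $X\bar Bc=0$ and $C\bar Bc=0$, so $(0,c)$ is a null vector of (7). This gives $c^TC[\,\bar A\ \ \bar B\,]=0$. Feedback preserves Assumption 1, so $c=0$. Since $\bar B=Bk_v(0,0)$, we conclude that $B^TPB>0$. $\blacksquare$

The matrix $\Gamma$ is used to obtain observability. The idea of spending part of the dissipation on this purpose, and the division into two cases below, come from the linear proof in [7].

**Lemma 6.** The system (1) is state feedback equivalent to a minimal NI system if and only if $(A,B)$ is controllable and (1) has a nondegenerate clamped Lyapunov function. The closed loop can then be made minimal and OSNI with $\det\bar A\ne0$.

*Proof.* **Sufficiency.** Use the feedback (4), which preserves controllability. For $s\in\mathbb C$, let
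$$\mathcal N_s=\{\xi=(x,u)\in\mathbb C^{n+p}:\ G\xi=sx,\ Cx=0\}.$$
By the eigenvector test, $(\bar A,C)$ is observable if $\Psi$ is injective on every $\mathcal N_s$.

A nonzero $\xi\in\mathcal N_s$ has $x\ne0$, since $B$ has full column rank. It also satisfies
$$CG\xi=0,\qquad \xi^*\Theta\xi=-2\operatorname{Re}(s)\,x^*Px.\tag{8}$$
Thus $\mathcal N_s=\{0\}$ for $\operatorname{Re}s>0$. The determinant of the square pencil defining $\mathcal N_s$ is therefore a nonzero polynomial, and only finitely many $\mathcal N_s$ are nonzero.

**Case 1:** $\operatorname{Re}s=0$. For $\xi\in\mathcal N_s$, (8) gives $\Theta\xi=0$, and so $\Psi\xi=L\xi$. If this vanishes, then (3) yields
$$A^TPx=-sPx,\qquad B^TPx=0.$$
Controllability forces $Px=0$, and hence $\xi=0$. Thus $\Psi$ is injective on $\mathcal N_s$ for every $\Gamma$.

**Case 2:** $\operatorname{Re}s<0$. Let the $r$ columns of $N$ be a basis of $\mathcal N_s$. Controllability gives $r\le p$, and (8) shows that $\Theta N$ has full column rank. Hence $\Psi N=LN+\Gamma\Theta N$ takes every value in $\mathbb C^{p\times r}$ as $\Gamma$ ranges over complex matrices. Its leading $r\times r$ minor is therefore a nonzero polynomial in $\Gamma$.

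The product of the finitely many polynomials from Case 2 cannot vanish on an open set of real matrices. So there are arbitrarily small real $\Gamma$ for which $(\bar A,C)$ is observable.

Finally, a vector $x\in\ker\bar A$ corresponds to some $\xi$ with $G\xi=0$ and $\Psi\xi=0$. Then $\xi^T\Theta\xi=0$, so $\Theta\xi=0$ and $L\xi=0$. Now (3) gives $G^TPx=0$, and controllability gives $x=0$.

**Necessity.** Controllability is invariant under feedback. Take $W$ and $P=X+C^TC$ as in the necessity part of Lemma 5. If $Px=0$, then $Xx=0$ and $Cx=0$, so $(x,0)$ is a null vector of (7). It follows that $X\bar Ax=0$ and $C\bar Ax=0$. Thus $\ker P$ is an $\bar A$-invariant subspace of $\ker C$. By observability, $P>0$. $\blacksquare$

### B. Regular Input-Affine Case

**Definition 6.** The system (1) is *regular* if $F=f(x)+g(x)u$ and $h_xg$ has constant rank near the origin (cf. [4]). It has *relative degree at most two* if
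$$CBc=0\ \text{ and }\ CABc\in\operatorname{im}CB\quad\Longrightarrow\quad c=0.\tag{9}$$

Condition (9) involves only the linearization. It says that, after a linear change of output, the linearization has a vector relative degree with entries in $\{1,2\}$. A regular system satisfying (9) need not itself have a vector relative degree; see Example 2.

**Lemma 7.** Suppose (1) is regular and has relative degree at most two. Then there are state coordinates $(z,y,\eta)$, a smooth nonsingular matrix $M(x)$, and an input-affine feedback with new input $(\bar u_1,\bar u_2)$, such that
$$\dot z=f_1(z,y,\eta)+g_1(x)\bar u_1+g_2(x)\bar u_2,\qquad M\dot y=\begin{bmatrix}\bar u_1\\ \eta\end{bmatrix},\qquad\dot\eta=\bar u_2,\tag{10}$$
and $g_2=0$ when $\eta=0$.

*Proof.* By the constant rank assumption, there is a smooth nonsingular $M=\begin{bmatrix}M_1\\M_2\end{bmatrix}$ such that the rows of $M_2$ form a basis of the left kernel of $h_xg$. Then $\eta:=M_2\dot y=M_2h_xf$ depends on $x$ only, and $\eta_x(0)=M_2(0)CA$.

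Put $\bar u_1=M_1\dot y$ and $\bar u_2=\dot\eta$. These are affine in $u$, and their coefficient matrix at the origin is
$$\begin{bmatrix}M_1(0)CB\\M_2(0)CAB\end{bmatrix}.\tag{11}$$
Since $\ker M_2(0)=\operatorname{im}CB$, this matrix is nonsingular by (9).

Suppose $c_1^TC+c_2^T\eta_x(0)=0$. At $x=0$, the input $(\bar u_1,\bar u_2)=(0,c_2)$ gives $\dot y=0$ and $\dot\eta=c_2$. Hence $c_2=0$, and then $c_1=0$ because $\operatorname{rank}C=p$. So $(y,\eta)$ can be completed to coordinates $(z,y,\eta)$ centered at the origin, and (10) holds. Replacing $z$ by $z-g_2(x)\eta$ makes the new coefficient of $\bar u_2$ vanish on $\eta=0$. $\blacksquare$

The output of (10) is constant exactly when $\eta$, $\bar u_1$ and $\bar u_2$ vanish identically. These motions obey the *clamped dynamics*
$$\dot z=f_c(z,y):=f_1(z,y,0),\qquad\dot y=0.\tag{12}$$
The *zero dynamics* are $\dot z=f_0(z):=f_c(z,0)$.

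The system (12) is the zero dynamics of the output $\dot y$. The factorization in the next proof accordingly adapts the passivation argument of [4]; see also [5].

**Lemma 8.** A regular system has a (nondegenerate) clamped Lyapunov function if and only if it has relative degree at most two and (12) has a (nondegenerate) weak Lyapunov function $U(z,y)$. In that case the feedback in Lemmas 5 and 6 can be taken in the form $u=\alpha(x)+\beta(x)v$, with (6) valid for all small $x$ and all $v\in\mathbb R^p$.

*Proof.* **Sufficiency.** Let $W=U+\frac12|y|^2+\frac12|\eta|^2$. This function is positive definite, and it is nondegenerate if $U$ is. Since $P\ge C^TC+\eta_x(0)^T\eta_x(0)$ and (11) is nonsingular, $B^TPB>0$.

By (10), $\dot W=b_0+b_1^T\bar u_1+b_2^T\bar u_2$, with coefficients depending on $x$ only. On $\eta=0$ we have $b_0=U_zf_c$ and $b_2=0$. Lemma 3 gives $b_0=U_zf_c+b_3^T\eta$ and $b_2=J^T\eta$ for smooth $b_3(x)$ and $J(x)$. Therefore $\dot W=a^T\dot y-S$ for all $u$, where
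$$S=-U_zf_c\ge0,\qquad a=M^T\begin{bmatrix}b_1\\b_3+J\bar u_2\end{bmatrix}.$$
Comparing first-order terms gives $a(0)^TCG=0$, so $a(0)=0$.

Thus $W$ is a clamped Lyapunov function, and this choice of $a$ and $S$ may be used in (2). Since $S$ depends on $x$ only and $a$ is affine in $u$, the map (4) is affine in $u$, and (6) holds for every $u$. Solving (4) for $u$ gives the required feedback.

**Necessity.** Suppose $CBc=0$ and $CABc+CBd=0$. For every real $t$, the vector $\xi=(Bc,d+tc)$ satisfies $CG\xi=0$. Hence (3) gives
$$c^TB^TP(ABc+Bd)+t\,c^TB^TPBc\le0\qquad\text{for all }t.$$
So $c=0$, which proves (9). The restriction of $W$ to $\eta=0$ is a weak Lyapunov function of (12), and it is nondegenerate if $W$ is. $\blacksquare$

### C. Main Theorem

**Theorem 1.** Suppose the smooth system (1) satisfies Assumption 1.

1. It is locally state feedback equivalent to an NI system if and only if it has a clamped Lyapunov function.
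2. It is locally state feedback equivalent to a minimal NI system if and only if $(A,B)$ is controllable and it has a nondegenerate clamped Lyapunov function.
3. If the system is regular, a (nondegenerate) clamped Lyapunov function exists if and only if the relative degree is at most two and the clamped dynamics (12) have a (nondegenerate) weak Lyapunov function. The feedback can then be chosen affine in the new input.

In Statements 1 and 2, the closed loop can also be made OSNI.

*Proof.* The three statements are Lemmas 5, 6 and 8. $\blacksquare$

**Remark 1** (The Linear Case). Consider a linear system with no zero at the origin. It is regular, and under (9) we may take $f_c=A_{11}z+A_{12}y$ with $\det A_{11}\ne0$. In the variable $e=z+A_{11}^{-1}A_{12}y$, the system (12) becomes $\dot e=A_{11}e$, $\dot y=0$. It has a weak Lyapunov function exactly when $A_{11}$ is Lyapunov stable, and then it has a nondegenerate one.

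The linear part of the feedback in Lemma 6 gives a minimal closed loop with $\det\bar A\ne0$ that satisfies (7) with $X=P>0$. Each vector $(-\bar A^{-1}\bar Bv,v)$ is a null vector of (7), which yields $\bar B+\bar AP^{-1}C^T=0$. So Lemma 1 applies with $Y=P^{-1}$. Conversely, if a linear feedback $u=K_xx+K_vv$ gives a minimal NI closed loop, then $BK_v=-\bar AYC^T$ has rank $p$, so Definition 4 is met.

Theorem 1 therefore contains the main theorem of [7] and the NI equivalence theorem of [8]. The substitution $e=z+A_{11}^{-1}\varphi(y)$ recovers the criterion of [10] in the same way.

## IV. CONDITIONS ON THE ZERO DYNAMICS

Let $f_0$ be a smooth vector field near the origin of $\mathbb R^m$, $m\ge1$, with $f_0(0)=0$. For local questions we multiply it by a cutoff function, which makes it globally Lipschitz without changing it near the origin.

For a smooth vector field with forward complete flow $\phi_t$, call a nonempty compact set $K$ *trapping* if it is forward invariant and $\phi_T(K)\subset\operatorname{int}K$ for some $T>0$. The next two lemmas are versions of classical facts about attractors and total stability [13]–[15]. We prove them in the form needed here.

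**Lemma 9.** Let $K$ be trapping for a smooth forward complete vector field $f$, and let $O\supset K$ be open. There are $\delta>0$ and a smooth $b:\mathbb R^m\to[0,1]$ such that $b=0$ on $K$, $b=1$ outside a compact subset of $O$, and
$$b_zf\le-\delta|b_z|\quad\text{on }\mathbb R^m.\tag{13}$$

*Proof.* Take a smooth $\theta\ge0$ whose zero set is $K$, and put $\ell(z)=\int_0^T\theta(\phi_t(z))\,dt$. The zero set of $\ell$ is also $K$. Choose a compact neighborhood $K_1\subset O$ of $K$ with $\phi_T(K_1)\subset K$. On $K_1$,
$$\ell_zf=\theta\circ\phi_T-\theta=-\theta.$$

Let $3c=\min_{\partial K_1}\ell>0$. Take a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,c]$ and to $1$ on $[2c,\infty)$. Set $b=\chi(\ell)$ on $K_1$ and $b=1$ elsewhere. Then $b$ is smooth, and $b_z$ is supported in the compact set $K_1\cap\{c\le\ell\le2c\}$. On that set $\theta>0$, so $\theta\ge\delta|\ell_z|$ for some $\delta>0$. This gives (13). $\blacksquare$

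**Lemma 10.** The origin is totally stable for $f_0$ if and only if it has arbitrarily small trapping neighborhoods.

*Proof.* **Sufficiency.** Apply Lemma 9 to a trapping neighborhood $K\subset O=\{|z|<\epsilon\}$. By (13), $b$ is nonincreasing along perturbed solutions with $|d|\le\delta$. Those starting in $K$ therefore stay in $\{b=0\}\subset O$.

**Necessity.** Given $\epsilon$, take $\delta$ from Definition 3. Let $\mathcal R$ be the set of points reached from $|z(0)|\le\delta$ with $|d|\le\delta$. Its closure $K$ is a compact forward invariant neighborhood of the origin contained in $\{|z|\le\epsilon\}$.

Let $\Lambda$ be a Lipschitz constant of $f_0$. For $z\in\mathcal R$ and $|e|\le\delta/(1+\Lambda)$, the curve $\phi_t(z)+te$, $0\le t\le1$, solves the perturbed equation with $|d|\le\delta$. So $\phi_1(z)+e\in\mathcal R$. By continuity $\phi_1(K)+e\subset K$ for all such $e$, and hence $\phi_1(K)\subset\operatorname{int}K$. $\blacksquare$

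Let $\mathcal S(f_0)$ be the class of regular systems, with any number of inputs, that satisfy Assumption 1, have relative degree at most two, and have zero dynamics $f_0$.

**Theorem 2.** For local state feedback equivalence, the following hold.

1. Some system in $\mathcal S(f_0)$ is equivalent to an NI system if and only if $f_0$ has a weak Lyapunov function.
2. Every system in $\mathcal S(f_0)$ is equivalent to an NI system if and only if the origin is totally stable for $f_0$.
3. Every system in $\mathcal S(f_0)$ with a controllable linearization is equivalent to a minimal NI system if and only if the Jacobian $A_0$ of $f_0$ at the origin is Hurwitz.

*Proof.* By Theorem 1, it suffices to study weak Lyapunov functions of (12).

**Statement 1.** If $U$ is a weak Lyapunov function of (12), then $U(z,0)$ is one for $f_0$. Conversely, if $U_0$ is one for $f_0$, then $U_0(z)+y^2$ serves for the system $\dot z=f_0(z)$, $\dot y=u$.

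**Statement 2, sufficiency.** We sum functions attached to trapping sets, as in Conley's construction [15]. Fix a small $\epsilon_0>0$. By Lemmas 9 and 10, for each $k\ge1$ there is a function $b_k$ that vanishes near the origin, equals $1$ for $|z|\ge\epsilon_0/k$, and satisfies (13) for $f_0$ with some $\delta_k>0$. Choose $r_k>0$ such that
$$|f_c(z,y)-f_0(z)|\le\delta_k\qquad\text{for }|z|\le\epsilon_0,\ |y|\le r_k.$$
Then $(b_k)_zf_c\le0$ for $|y|\le r_k$.

Take a smooth $\omega_k(y)\ge0$ supported in $\{|y|<r_k\}$ with $\omega_k(0)=1$, and define
$$U^a(z,y)=\sum_{k\ge1}c_k\,\omega_k(y)\,b_k(z).\tag{14}$$
Here $c_k>0$ is chosen so that the $k$th term has $C^k$ norm at most $2^{-k}$. Then $U^a$ is smooth and nonnegative, and $U^a_zf_c\le0$. Also $U^a(0,0)=0$, while $U^a(z,0)>0$ for $z\ne0$. Hence $U^a+|y|^2$ is a weak Lyapunov function of (12).

**Statement 2, necessity.** We construct one single-input system whose NI equivalence forces total stability. List the signed monomial vector fields $\pm z^\alpha e_i$ as $\zeta_1,\zeta_2,\ldots$, each occurring infinitely often. Take smooth functions $\omega_k$ with disjoint compact supports in $(0,1)$ and $\omega_k(2^{-k})=1$. Consider
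$$\dot z=f_0(z)+\sum_{k\ge1}c_k\,\omega_k(y)\,\zeta_k(z),\qquad\dot y=u,\tag{15}$$
where $c_k>0$ makes the $k$th term have $C^k$ norm at most $2^{-k}$ on $\{|z|\le1\}$. This system is smooth and belongs to $\mathcal S(f_0)$.

Let $U$ be a weak Lyapunov function of its clamped dynamics, and put $U_0=U(\cdot,0)$. Fix a small $\epsilon>0$. For all large $k$,
$$U_z(z,2^{-k})\big(f_0(z)+c_k\zeta_k(z)\big)\le0\qquad\text{for }|z|\le\epsilon.\tag{16}$$
By Sard's theorem, $U_0$ has a regular value $c$ with $0<c<\min_{|z|=\epsilon}U_0$. The set
$$K=\{z:\ |z|\le\epsilon,\ U_0(z)\le c\}$$
is a compact neighborhood of the origin and is forward invariant under $f_0$. We show that it is trapping.

Suppose a solution $z(t)$ of the zero dynamics stays in $K\cap\{U_0=c\}$ for all $t\ge0$. As in the Krylov–Bogolyubov construction, its time averages over $[0,T_j]$ converge weakly, for some sequence $T_j\to\infty$, to a probability measure $\mu$ on this compact set. Every smooth scalar function $\varphi$ satisfies
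$$\int\varphi_zf_0\,d\mu=\lim_{j\to\infty}\frac{\varphi(z(T_j))-\varphi(z(0))}{T_j}=0.$$
Apply this with $\varphi=U(\cdot,2^{-k})$. Integrating (16) and dividing by $c_k$ gives
$$\int U_z(z,2^{-k})\,\zeta_k(z)\,d\mu\le0.$$

Now let $k\to\infty$ through the indices for which $\zeta_k$ is a fixed signed monomial field. Both signs occur, so $\int(\nabla U_0)^T\zeta\,d\mu=0$ for every polynomial vector field $\zeta$. By the Weierstrass theorem, this also holds for $\zeta=\nabla U_0$. Thus $\nabla U_0$ vanishes on the support of $\mu$, contradicting the choice of $c$.

Every solution starting in $K$ therefore enters $\{U_0<c\}$ and stays there. The relatively open sets $\{z\in K:U_0(\phi_T(z))<c\}$ increase with $T$ and cover $K$, so one of them equals $K$. Hence $K$ is trapping. Since $\epsilon$ was arbitrarily small, Lemma 10 gives total stability.

**Statement 3, sufficiency.** The implicit function theorem gives a smooth $\pi$ with $\pi(0)=0$ and $f_c(\pi(y),y)=0$. Put $e=z-\pi(y)$. By Lemma 3, $f_c=A_1(z,y)e$ with $A_1(0,0)=A_0$. Choose $P_0>0$ with $P_0A_0+A_0^TP_0<0$. Then $e^TP_0e+|y|^2$ is a nondegenerate weak Lyapunov function of (12).

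**Statement 3, necessity.** With $y=(y_0,y')\in\mathbb R\times\mathbb R^m$, consider
$$\dot z=f_0(z)+y_0z+y',\qquad\dot y=u.$$
Its linearization is controllable, so its clamped dynamics have a nondegenerate weak Lyapunov function $U$. Fix $y=(t,0)$, with $t>0$ so small that $A_0+tI$ is nonsingular and $P_t=U_{zz}(0,y)>0$.

The function $z\mapsto U_zf_c$ has a local maximum at $z=0$. The first-order condition is $U_z(0,y)(A_0+tI)=0$, so $U_z(0,y)=0$. The second-order condition then reads
$$P_t(A_0+tI)+(A_0+tI)^TP_t\le0.$$
Hence $A_0$ is Hurwitz. $\blacksquare$

**Corollary 1.** A regular system satisfying Assumption 1, with relative degree at most two and asymptotically stable zero dynamics, is locally state feedback equivalent to an OSNI system.

*Proof.* Combine Lemma 2 with Theorems 1 and 2. $\blacksquare$

**Remark 2.** The three conditions in Theorem 2 are distinct. The harmonic oscillator has a weak Lyapunov function but no trapping neighborhood. The scalar field $f_0(z)=e^{-1/z^2}\sin(1/z)$ has arbitrarily small trapping intervals around the origin, so it is totally stable, but it is not asymptotically stable.

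## V. GLOBAL EQUIVALENCE AND CONTROL OF SYSTEMS WITH NI UNCERTAINTY

Consider the globally defined smooth normal form used in [9]:
$$\dot z=f_1(z,y,\eta),\qquad\dot y_1=u_1,\qquad\dot y_2=\eta,\qquad\dot\eta=u_2,\qquad y=(y_1,y_2).\tag{17}$$
By Lemma 3, $f_1=f_c(z,y)+Q(x)\eta$. For a smooth function $U(z,y)$, let
$$V=U+\tfrac12|\eta|^2,\qquad u=v-U_y^T-\begin{bmatrix}0\\Q^TU_z^T+\eta\end{bmatrix}.\tag{18}$$
This is the control law of [10] with the additional term $Q^TU_z^T$. Substitution gives
$$\dot V=U_zf_c+v^T\dot y-|\dot y|^2.\tag{19}$$
The task is thus to construct $U$ globally.

### A. Global Equivalence

Call a vector field *ultimately bounded* if it is forward complete and, for some $r$, all solutions satisfy $\limsup_{t\to\infty}|z(t)|<r$.

**Lemma 11.** Suppose $f_c(\cdot,y)$ is ultimately bounded for each constant $y$, and let $\sigma:[0,\infty)\to[0,\infty)$ be nondecreasing. There is a smooth, globally defined $U^b(z,y)\ge0$ such that:

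- $U^b_zf_c\le0$ everywhere;
- $U^b=0$ for $|z|\le\sigma(|y|)$;
- $U^b\to\infty$ as $|z|\to\infty$, uniformly for $y$ in compact sets.

*Proof.* Fix $\bar y$, and let $\phi_t$ and $r$ belong to $f_c(\cdot,\bar y)$. Write $\mathbb B_R=\{|z|\le R\}$. For $R\ge r$, compactness gives $\tau_R$ such that every solution starting in $\mathbb B_R$ lies in $\operatorname{int}\mathbb B_r$ at some time in $[1,\tau_R]$. Therefore
$$K_R=\bigcup_{0\le t\le\tau_R}\phi_t(\mathbb B_R)$$
is compact and forward invariant, and $\phi_{\tau_R}(K_R)\subset K_r$. For large $R$ we have $K_r\subset\operatorname{int}K_R$. Thus every ball lies in a trapping set.

Fix $j\ge1$. Apply Lemma 9 to a trapping set containing the ball of radius $j+\sigma(|\bar y|+1)$. The resulting function $b^{\bar y}$ has a compactly supported gradient. By (13), $b^{\bar y}_zf_c(z,y)\le0$ for all $z$ and all $y$ in an open ball around $\bar y$ of radius at most one.

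Take a smooth locally finite partition of unity $\{\omega_i\}$ subordinate to these balls, with corresponding centers $\bar y_i$, and put
$$U^{(j)}=\sum_i\omega_i(y)\,b^{\bar y_i}(z).$$
Then $U^{(j)}_zf_c\le0$, and $U^{(j)}=0$ for $|z|\le j+\sigma(|y|)$. For $y$ in a compact set, $U^{(j)}=1$ once $|z|$ is large enough. The locally finite sum $U^b=\sum_jU^{(j)}$ has all the required properties. $\blacksquare$

**Theorem 3.** Suppose (17) is locally state feedback equivalent to an NI system. Then a smooth feedback $u=\alpha(x)+v$ makes it globally OSNI with a smooth positive definite storage function. If, in addition, $f_c(\cdot,y)$ is ultimately bounded for each constant $y$, the storage function can be chosen radially unbounded.

*Proof.* By Theorem 1, (12) has a weak Lyapunov function $\tilde U$ on a neighborhood of a closed ball $\mathbb B$ centered at the origin. Choose $0<c<\min_{\partial\mathbb B}\tilde U$. Take a smooth nondecreasing $\chi$ that equals the identity near $0$ and is constant on $[c,\infty)$.

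Set $U=\chi(\tilde U)$ on $\mathbb B$ and $U=\chi(c)$ elsewhere. This function is smooth and positive definite, and $U_zf_c\le0$ globally. The first claim follows from (19). For the second, add $U^b+|y|^2$ to $U$, where $U^b$ is given by Lemma 11 with $\sigma=0$. $\blacksquare$

### B. Existence of a Robustly Stabilizing Control Law

Now replace $u$ in (17) by $u+w$, where $w$ is the output of a smooth uncertainty
$$\dot x_\Delta=F_\Delta(x_\Delta,y),\qquad w=h_\Delta(x_\Delta),\tag{20}$$
with $F_\Delta(0,0)=0$ and $h_\Delta(0)=0$.

**Assumption 2.** For a given $\gamma>0$:

1. The system (20) is globally NI with a radially unbounded positive definite storage function $V_\Delta$, and $|w|^2\le2\gamma V_\Delta$.
2. Every bounded solution on $\mathbb R$ with constant $y$ and $w$ satisfies $y^Tw\le\gamma|y|^2$, and it has $x_\Delta\equiv0$ if $y=w=0$.

Every minimal strictly proper linear NI uncertainty with $\Delta(0)\le\gamma I$ satisfies this assumption. Indeed, Lemma 1 gives $\Delta(0)=C_\Delta YC_\Delta^T$, which implies Condition 1. If $y$ and $w$ are constant, observability gives $\dot x_\Delta=0$, which implies Condition 2.

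The global stabilization result of [9] assumes input-to-state stable internal dynamics. The next theorem needs the corresponding estimate only for constant outputs. For the function classes and the invariance principle used below, see [16].

**Theorem 4.** Suppose there are $\rho\in\mathcal{KL}$ and $\sigma\in\mathcal K$ such that, for every constant $y$, all solutions of $\dot z=f_c(z,y)$ satisfy
$$|z(t)|\le\rho(|z(0)|,t)+\sigma(|y|),\qquad t\ge0.\tag{21}$$
Then for each $\gamma>0$ there is a smooth feedback $u=\alpha(x)$ that globally asymptotically stabilizes the interconnection of (17) with every uncertainty satisfying Assumption 2.

*Proof.* By (21) and Lemma 2, the zero dynamics are totally stable. Construct $U^a$ as in (14), shrinking each $r_k$ so that $b_k=0$ for $|z|\le\sigma(r_k)$. Then $U^a$ is globally defined, satisfies $U^a_zf_c\le0$, and vanishes on
$$\Omega=\{(z,y):|z|\le\sigma(|y|)\}.$$
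Take $U^b$ from Lemma 11 and choose $\kappa>\gamma$. Apply (18) with $v=0$ and
$$U=U^a+U^b+\tfrac\kappa2|y|^2.$$
The function $V$ is positive definite and radially unbounded, and (19) holds with $w$ in place of $v$.

Following [3], let $\mathcal V=V+V_\Delta-y^Tw$. Since $|y|^2\le2V/\kappa$ and $|w|^2\le2\gamma V_\Delta$,
$$|y^Tw|\le\sqrt{\gamma/\kappa}\,(V+V_\Delta).$$
So $\mathcal V$ is positive definite and radially unbounded. The two dissipation inequalities give $\dot{\mathcal V}\le-|\dot y|^2$.

By LaSalle's principle, it remains to examine bounded solutions on $\mathbb R$ with constant $y$. For these, $\eta=0$ and $u+w=0$. Letting the initial time in (21) tend to $-\infty$ shows that $(z,y)\in\Omega$. There the nonnegative function $U^a+U^b$ vanishes, and hence so does its gradient. Thus $u=-\kappa y$ and $w=\kappa y$. Assumption 2 gives $y=w=0$ and $x_\Delta=0$. Finally, $(z,0)\in\Omega$ gives $z=0$. $\blacksquare$

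## VI. ILLUSTRATIVE EXAMPLES

**Example 1** (Weak Minimum Phase Is Not Sufficient). Consider
$$\dot z_1=z_2,\qquad\dot z_2=-z_1+y+yz_2,\qquad\dot y=u.$$
The zero dynamics are a harmonic oscillator. The linearization is controllable, has relative degree one and has zeros $\pm j$, so it meets every condition of [7].

For each constant $y>0$, however, the $z$-subsystem is affine and its state matrix has trace $y>0$. The clamped dynamics are therefore unstable. Any storage function is nonincreasing when $\dot y=0$, so no feedback as in Definition 4 makes this system NI, even with a $C^1$ positive definite storage function.

**Example 2** (No Vector Relative Degree). Consider
$$\dot z=-z+y_1,\qquad\dot y_1=u_1,\qquad\dot y_2=\eta+zu_1,\qquad\dot\eta=u_2.$$
Here $h_xg=\begin{bmatrix}1&0\\z&0\end{bmatrix}$ has rank one. A vector relative degree, in any output coordinates, would require an output coordinate $T(y)$ with $T_{y_1}+zT_{y_2}\equiv0$. This is impossible, so the results of [9], [10] do not apply.

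The system is regular, satisfies (9), and has a controllable linearization and zero dynamics $\dot z=-z$. By Theorem 2 it can be made minimal and NI.

**Example 3** (Nonregular Systems). The two systems
$$\dot y=\eta\pm y^2u,\qquad\dot\eta=u$$
both linearize to a double integrator. For the plus sign, $W=\frac12(y^2+\eta^2)$ satisfies $\dot W=-y^2u^2$ when $\dot y=0$. So this system can be made minimal and NI.

For the minus sign, a clamped Lyapunov function would satisfy $W_\eta(y,y^2u)u\le0$ for all small $y$ and $u$. For small $y\ne0$, the function $W(y,\cdot)$ would then have a local maximum at $\eta=0$. This contradicts $W_{\eta\eta}(0,0)>0$, so this system cannot be made NI.

**Example 4** (Robust Stabilization). Consider
$$\dot z=-z^3+y+z^5\eta,\qquad\dot y=\eta,\qquad\dot\eta=u+w.$$
The linearization has the unstable clamped dynamics $\dot z=y$, $\dot y=0$, so it cannot be made NI with a positive definite storage function. The internal dynamics are not input-to-state stable, since they have finite escape times for $y\equiv0$, $\eta\equiv1$. Nevertheless, $f_c=-z^3+y$ satisfies (21), so Theorems 3 and 4 apply.

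An explicit choice is
$$U=\tfrac12(z^3-y)^2+\tfrac\kappa2y^2,\qquad U_zf_c=-3z^2(z^3-y)^2\le0.$$
With $v=0$, the law (18) becomes
$$u=(1-3z^7)(z^3-y)-\kappa y-\eta.$$
Every bounded solution on $\mathbb R$ with constant $y$ has $z^3=y$, where the first term of $U$ has zero gradient. The argument of Theorem 4 therefore applies. For $\kappa>\gamma$, this law gives global asymptotic stability against every uncertainty satisfying Assumption 2.

## VII. CONCLUSION AND FUTURE WORK

Under Assumption 1, Theorem 1 characterizes the smooth systems (1) that are locally state feedback equivalent to an NI system, with or without a minimal linearization. For regular systems of relative degree at most two, Theorem 2 identifies total stability as the weakest condition on the zero dynamics that guarantees NI equivalence. Theorems 3 and 4 give global equivalence and robust stabilization for the normal form (17), under conditions on its constant-output dynamics.

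Two questions remain open. The first is whether Assumption 1 can be removed. This would cover systems such as $\dot y=\eta^3$, $\dot\eta=u-y$, which is NI with storage function $\frac14\eta^4+\frac12y^2$. The second is whether total stability is still necessary in Theorem 2 when storage functions are only $C^1$, since the proof above uses Sard's theorem.

## REFERENCES

[1] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Automatic Control*, vol. 53, no. 4, pp. 1042–1046, 2008.

[2] J. Xiong, I. R. Petersen, and A. Lanzon, "A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems," *IEEE Trans. Automatic Control*, vol. 55, no. 10, pp. 2342–2347, 2010.

[3] A. G. Ghallab, M. A. Mabrok, and I. R. Petersen, "Extending negative imaginary systems theory to nonlinear systems," in *Proc. IEEE Conf. Decision and Control*, 2018, pp. 2348–2353.

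[4] C. I. Byrnes, A. Isidori, and J. C. Willems, "Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems," *IEEE Trans. Automatic Control*, vol. 36, no. 11, pp. 1228–1240, 1991.

[5] G. Santosuosso, "Passivity of nonlinear systems with input-output feedthrough," *Automatica*, vol. 33, no. 4, pp. 693–697, 1997.

[6] W. Lin, "Feedback stabilization of general nonlinear control systems: a passive system approach," *Systems & Control Letters*, vol. 25, no. 1, pp. 41–52, 1995.

[7] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Negative imaginary state feedback equivalence for systems of relative degree one and relative degree two," arXiv:2103.05249, 2021.

[8] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Necessary and sufficient conditions for state feedback equivalence to negative imaginary systems," *IEEE Trans. Automatic Control*, pp. 4657–4672, 2024; arXiv:2109.11273.

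[9] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Making nonlinear systems negative imaginary via state feedback," arXiv:2203.13603, 2022.

[10] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Negative imaginary state feedback equivalence for a class of nonlinear systems," arXiv:2206.03081, 2022.

[11] K. Shi and I. R. Manchester, "Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping," arXiv:2605.06097, 2026.

[12] W. Hahn, *Stability of Motion*. Springer, 1967.

[13] J. Auslander and P. Seibert, "Prolongations and stability in dynamical systems," *Annales de l'Institut Fourier*, vol. 14, no. 2, pp. 237–267, 1964.

[14] F. Marchetti, P. Negrini, L. Salvadori, and M. Scalia, "Liapunov direct method in approaching bifurcation problems," *Annali di Matematica Pura ed Applicata*, vol. 108, pp. 211–226, 1976.

[15] C. Conley, *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

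[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
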